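# The Price of Orthonormalization: Sharp Bounds on the Expected ℓ∞ Robustness of Graph Convolutional Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Abbahaddou et al. (2024) bound the expected vulnerability of a Graph Convolutional Network (GCN) by a product of $\ell_1$ or $\ell_\infty$ weight norms. Their defense, GCORN, replaces each weight matrix by the nearest orthonormal one. We determine how much this replacement can increase these norms. For $m\times m$ weights with $\sqrt{\|W\|_1\|W\|_\infty}/s_{\min}(W)$ at most a fixed $\kappa$, the largest possible norm after projection has order $1$ if $\kappa<\sqrt2$, order $\sqrt{\log m/\log\log m}$ if $\kappa=\sqrt2$, and order $m^{\alpha}/\sqrt{\log m}$ if $\kappa>\sqrt2$, for an explicit $\alpha=\alpha(\kappa)\in(0,1/2)$. In the last regime we also find the optimal $\ell_\infty$ robustness guarantee for GCORNs of fixed depth $L\ge2$ on any fixed graph, as the width grows. It has order $m^\alpha(\log m)^{(L-2)/2}$ for worst-case attacks and $m^\alpha(\log m)^{(L-3)/2}$ for uniformly random ones. In our examples, orthonormalization raises the expected vulnerability from $0$ to $1-o(1)$. Finally, a different orthonormalization, which doubles the width, has norms bounded independently of $m$ for fixed $\kappa$.

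## 1 Introduction

Many defenses against adversarial attacks control the norms of the weight matrices. For GCNs (Kipf & Welling, 2017), Abbahaddou et al. (2024) support this approach with a bound on the *expected vulnerability*, the probability that a random perturbation of the node features moves the output by more than a threshold. Their bound is proportional to $\prod_\ell\|W^{(\ell)}\|_\infty$ or to $\prod_\ell\|W^{(\ell)}\|_1$. They infer that orthonormalizing the weights, by any method, should improve robustness, and their GCORN model does so with the iteration of Björck & Bowie (1971).

The bound and the defense involve different norms. An orthonormal $m\times m$ matrix has spectral norm $1$, but its $\ell_\infty$ norm can be as large as $\sqrt m$. One might hope that this is harmless when the raw weights already have bounded row and column sums and are well conditioned. These are the weights for which the bound is strong and the iteration converges quickly. We show that this hope is justified exactly below a threshold, and we find the loss at and above it.

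Our main contributions, all for square weights with a fixed bound $\kappa$ on the ratio in the abstract, are: **(i)** the largest $\ell_1$ or $\ell_\infty$ norm that the projection can produce, up to factors depending on $\kappa$, with a transition at $\kappa=\sqrt2$; **(ii)** for $\kappa>\sqrt2$, fixed depth $L\ge 2$ and large width, $\ell_\infty$ robustness bounds for GCORN that grow as $m^{\alpha+o(1)}$, where the product bound can grow as $m^{L\alpha-o(1)}$; **(iii)** ReLU networks that attain these bounds up to constants on every graph, and that are robust before orthonormalization; and **(iv)** an orthonormalization at twice the width that avoids the growth in $m$.

## 2 Related Work

*Orthonormal weights* have been obtained by regularization (Cisse et al., 2017), by the Björck iteration (Anil et al., 2019) and by exponentials of skew-symmetric matrices (Singla & Feizi, 2021). Their usual role is to control Euclidean Lipschitz constants. Recent *stability bounds for graph networks* also use Euclidean norms and concern structural perturbations (Zhang et al., 2025; Gany et al., 2026). The $\ell_1$ and $\ell_\infty$ argument for GCORN is restated by Abbahaddou (2026).

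The closest mathematical work concerns *inversion of matrices with bounded row and column sums*. Tessera (2009) showed that such an infinite matrix can be invertible on $\ell_2$ but not on $\ell_\infty$. His example lives on a tree, and ours likewise uses exponential growth. Shneiberg (1974) showed that invertibility persists for $p$ near $2$, which does not identify the optimal range of $p$ for this class. Nikolski (1999) proved norm-controlled inversion in measure algebras above the ratio $1/\sqrt2$, and our upper bound for $\kappa<\sqrt2$ is a matrix analogue of that result. To our knowledge, the sharpness of this threshold for the nearest orthonormal matrix is new, as are the rates at and above it.

Our upper bounds compare an $\ell_p$ form with a quadratic form, in the tradition of the Stroock–Varopoulos inequality and Liskevich & Perelmuter (1995), and truncate the test function as in Moser iteration. The function $\nu$ below also appears in the study of the numerical index of real $L_p$ spaces (Martín et al., 2011).

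## 3 Expected Robustness and Orthonormalization

Let $G$ be an undirected graph on $n$ nodes whose normalized adjacency matrix $\tilde A=D^{-1/2}AD^{-1/2}$ has no zero row. Self-loops are allowed. A GCN $f$ of width $m$ and depth $L$ computes

$$h_u^{(\ell)}=\phi^{(\ell)}\Big(\sum_v\tilde A_{uv}W^{(\ell)}h_v^{(\ell-1)}\Big),\qquad h_u^{(0)}=X_u\in\mathbb R^m,$$

where $W^{(\ell)}\in\mathbb R^{m\times m}$ and each $\phi^{(\ell)}$ is a 1-Lipschitz function applied entrywise. For matrices, $\|\cdot\|_p$ is the induced norm, so $\|W\|_\infty$ and $\|W\|_1$ are the largest absolute row and column sums.

We measure inputs and outputs in $\ell_\infty$. For $Z\in[-\epsilon,\epsilon]^{n\times m}$ put

$$\Delta_f(Z)=\max_u\big\|h_u^{(L)}(X+Z)-h_u^{(L)}(X)\big\|_\infty .$$

As in Section 5 of Abbahaddou et al. (2024), the expected vulnerability is $Adv_{\epsilon,\sigma}[f]=\mathbb P[\Delta_f(Z)>\sigma]$ for uniform $Z$. We fix $G$ and $X$ throughout. Let $\rho_v$ be the Euclidean norm of row $v$ of $\tilde A$, and define the walk sums

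$$w_G=\|\tilde A^L\mathbf 1\|_\infty,\qquad w'_G=\|\tilde A^{L-1}\rho\|_\infty\le w_G .$$

In this notation, the argument of their Theorem 4.1 gives

$$\Delta_f(Z)\le\epsilon\, w_G\prod_{\ell=1}^L\|W^{(\ell)}\|_\infty, \tag{1}$$

and dividing by $\sigma$ bounds $Adv_{\epsilon,\sigma}[f]$.

For invertible $W$, the Björck iteration started at $W/\|W\|_2$ converges to the nearest orthonormal matrix $\hat W=W(W^TW)^{-1/2}$. The *GCORN with raw weights* $W^{(\ell)}$ is the GCN with weights $\hat W^{(\ell)}$. Finitely many iterations are treated in Proposition 5.2.

**Definition 3.1.** With $s_{\min}$ the smallest singular value, let

$$\kappa(W)=\frac{\sqrt{\|W\|_1\|W\|_\infty}}{s_{\min}(W)},\qquad \Lambda(m,\kappa)=\sup\big\{\|\hat W\|_\infty: W\in\mathbb R^{m\times m},\ \kappa(W)\le\kappa\big\}.$$

The quantity $\kappa(W)$ is scale invariant and is at least the usual condition number. By transposition, using $\|\hat W\|_1$ gives the same $\Lambda$.

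## 4 The Norm of an Orthonormalized Weight Matrix

For $\theta\in[0,1]$ let

$$\nu(\theta)=\sup_{t\ge0}\frac{\sinh(\theta t)}{\cosh t}.$$

This is a finite supremum of continuous convex functions, so it is convex and continuous on $[0,1]$. It increases strictly from $\nu(0)=0$ to $\nu(1)=1$. For $\kappa>\sqrt2$ we can therefore define $\alpha(\kappa)\in(0,1/2)$ by

$$\nu\big(1-2\alpha(\kappa)\big)=\frac1{\sqrt{\kappa^2-1}}. \tag{2}$$

**Theorem 4.1.** *Fix $\kappa\ge1$. The following hold, where $\asymp$ refers to $m\to\infty$ and hides factors depending only on $\kappa$.*

1. *If $\kappa<\sqrt2$, then $\dfrac{1}{\sqrt{\pi(2-\kappa^2)}}\le\sup_m\Lambda(m,\kappa)\le\dfrac2{\sqrt{2-\kappa^2}}$.*
2. *If $\kappa=\sqrt2$, then $\Lambda(m,\kappa)\asymp\sqrt{\log m/\log\log m}$.*
3. *If $\kappa>\sqrt2$, then $\Lambda(m,\kappa)\asymp m^{\alpha(\kappa)}/\sqrt{\log m}$.*

The exponent increases from $0$ to $1/2$ as $\kappa$ goes from $\sqrt2$ to infinity. For example, $\nu(1/2)=\max_s s/(1+2s^2)=1/\sqrt8$, so $\alpha(3)=1/4$. The loss also occurs for weights arbitrarily close to the identity.

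**Corollary 4.2.** *For every $\eta\in(0,1/2)$ there is a $\kappa$ such that, for all large $m$, some $W\in\mathbb R^{m\times m}$ with $\kappa(W)\le\kappa$ satisfies*

$$\|W-I\|_2\le\eta,\qquad\|W-I\|_\infty\le\eta,\qquad\|\hat W\|_\infty\ge m^{1/2-\eta}.$$

In the examples, the channels form blocks of geometrically increasing size. The raw matrix passes information only from each block to the next larger one, which costs little in $\ell_\infty$. Its projection also passes information backwards, and a single channel collects contributions from all blocks. Both results are proved in Appendix C, using Appendices A and B.

## 5 The Expected Robustness of GCORNs

### 5.1 Matching Upper and Lower Bounds

By Theorem 4.1, the product in (1) can have order $m^{L\alpha}(\log m)^{-L/2}$ for a GCORN. The next theorem shows that a network can suffer the factor $m^\alpha$ once, and that each further layer costs only $\sqrt{\log m}$.

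**Theorem 5.1.** *Fix $\kappa>\sqrt2$ and $L\ge2$, and let $\alpha=\alpha(\kappa)$. There are $c,C>0$, depending only on $\kappa$ and $L$, such that the following holds for every graph $G$, every $\epsilon>0$ and every $m\ge m_0(G,\kappa,L)$. Put*

$$\sigma_{\rm worst}=\epsilon\, w_G\,m^\alpha(\log m)^{(L-2)/2},\qquad\sigma_{\rm exp}=\epsilon\, w'_G\,m^\alpha(\log m)^{(L-3)/2}.$$

1. *Every GCORN $f$ whose raw weights satisfy $\kappa(W^{(\ell)})\le\kappa$ obeys, at every input $X$,*
$$\max_Z\Delta_f(Z)\le C\sigma_{\rm worst},\qquad Adv_{\epsilon,\sigma}[f]\le C\sigma_{\rm exp}/\sigma\quad\text{for all }\sigma>0.$$
2. *There are ReLU GCORNs $f_1,f_2$ whose raw weights do not depend on $G$ and satisfy $\kappa(W^{(\ell)})\le\kappa$, $\|W^{(\ell)}\|_\infty\le2$ and $\|W^{(\ell)}\|_2\ge1$, such that at every $X$ vanishing on the first $\lceil m/2\rceil$ channels,*
$$\max_Z\Delta_{f_1}(Z)\ge c\,\sigma_{\rm worst},\qquad Adv_{\epsilon,\,c\sigma_{\rm exp}}[f_2]\to1\quad\text{as }m\to\infty.$$

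The proof is in Appendix D. Now consider the ordinary GCN that uses the raw weights of $f_2$, either directly or divided by their spectral norms. By (1), its expected vulnerability at $\sigma=2^L\epsilon w_G$ is exactly $0$. After orthonormalization the vulnerability tends to $1$, even at thresholds that are polynomially larger in $m$. Orthonormalization therefore does not in general improve expected robustness.

The theorem also quantifies what is gained by passing from worst-case to expected robustness. For this class, the optimal guarantee improves by a factor of order $(w_G/w'_G)\sqrt{\log m}$.

### 5.2 The Effect of the Number of Iterations

**Proposition 5.2.** *Let $\kappa(W)\le\kappa$, and let $\hat W_K$ be the result of $K$ Björck iterations, of any order, started at $W/\|W\|_2$. Then $\|\hat W_K-\hat W\|_2\le\exp(-2^K/\kappa^2)$. If $K\ge\log_2(\kappa^2\log m)$, then Theorem 5.1 and parts 2 and 3 of Theorem 4.1 hold with $\hat W_K$ in place of $\hat W$.*

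So $O(\log\log m)$ iterations already incur the full loss. Taking $m=\lfloor\exp(2^K/\kappa^2)\rfloor$ shows that, for $\kappa>\sqrt2$, any width-independent bound on $\|\hat W_K\|_\infty$ must grow doubly exponentially in $K$.

### 5.3 Avoiding the Loss

Exact orthonormality is compatible with bounded norms if the width is doubled. We use the dilation that Jordan & Wocjan (2009) applied to sparse unitaries.

**Proposition 5.3.** *For $\kappa\ge1$ and $\eta\in(0,1)$ there is a constant $C(\kappa,\eta)$ such that, for every $m$ and every $W\in\mathbb R^{m\times m}$ with $\kappa(W)\le\kappa$, an explicit orthonormal matrix $O(W)\in\mathbb R^{2m\times2m}$ satisfies*

$$\|O(W)-\operatorname{diag}(\hat W,\hat W^T)\|_2\le\eta,\qquad\|O(W)\|_1,\ \|O(W)\|_\infty\le C(\kappa,\eta).$$

For the GCN with weights $O(W^{(\ell)})$, the bound (1) is thus independent of the width. We have not optimized $C(\kappa,\eta)$. Both propositions are proved in Appendix E.

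## 6 Conclusion

For square weights with bounded $\kappa(W)$, we have determined how much the nearest-point projection can inflate the norms in the GCORN bound. Above the threshold $\sqrt2$, we have also found the best $\ell_\infty$ guarantee for the resulting networks at fixed depth. These results are asymptotic in the width and extremal over the weights. They do not contradict the accuracy gains reported for trained GCORNs, but they show that orthonormality alone cannot guarantee a gain in $\ell_\infty$ robustness. We do not know whether Proposition 5.3 has an analogue without doubling the width.

## References

- Y. Abbahaddou. Key principles of graph machine learning: Representation, robustness, and generalization. arXiv:2602.01139, 2026.
- Y. Abbahaddou, S. Ennadir, J. F. Lutzeyer, M. Vazirgiannis, H. Boström. Bounding the expected robustness of graph neural networks subject to node feature attacks. ICLR, 2024.
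- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- Å. Björck, C. Bowie. An iterative algorithm for computing the best estimate of an orthogonal matrix. SIAM J. Numer. Anal., 1971.
- M. Cisse, P. Bojanowski, E. Grave, Y. Dauphin, N. Usunier. Parseval networks. ICML, 2017.
- A. Gany, P. Landrier, B. Cautis, L. V. S. Lakshmanan, S. Maniu. On the informativeness of structural stability bounds for GNNs: GINs versus GATs. arXiv:2611.25603, 2026.
- S. Jordan, P. Wocjan. Efficient quantum circuits for arbitrary sparse unitaries. Phys. Rev. A, 2009.
- T. Kipf, M. Welling. Semi-supervised classification with graph convolutional networks. ICLR, 2017.
- V. Liskevich, M. Perelmuter. Analyticity of submarkovian semigroups. Proc. AMS, 1995.
- M. Martín, J. Merí, M. Popov. On the numerical index of real $L_p(\mu)$-spaces. Israel J. Math., 2011.
- N. Nikolski. In search of the invisible spectrum. Ann. Inst. Fourier, 1999.
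- I. Shneiberg. Spectral properties of linear operators in interpolation families of Banach spaces. Mat. Issled., 1974.
- S. Singla, S. Feizi. Skew orthogonal convolutions. ICML, 2021.
- R. Tessera. The inclusion of the Schur algebra in $B(\ell^2)$ is not inverse-closed. arXiv:0910.3285, 2009.
- N. Zhang, H. Kenlay, L. Zhang, M. Cucuringu, X. Dong. On the stability of graph convolutional neural networks: A probabilistic perspective. arXiv:2506.01213, 2025.

# Appendix

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$ and $L$ and may change from line to line. For invertible $W$, the singular value decomposition gives

$$\hat W=\frac2\pi\int_0^\infty W(W^TW+t^2I)^{-1}\,dt. \tag{3}$$

## A Upper Bounds for One Matrix

Let $\kappa(W)\le\kappa$ and scale $W$ so that $s_{\min}(W)=1$. Every row and column then has Euclidean norm at least $1$, so $\|W\|_1$ and $\|W\|_\infty$ lie in $[1,\kappa^2]$. By the Riesz–Thorin theorem, $\|W\|_p\le\kappa^2$ for all $p$.

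Put $N=W^TW-I$ and $b=\kappa^2-1$. Then $N$ is positive semidefinite. Its diagonal is nonnegative, so $\|N\|_\infty=\|W^TW\|_\infty-1\le b$. In particular $0\preceq N\preceq bI$.

**Lemma A.1.** *Let $2\le p<\infty$, $\nu=\nu(1-2/p)$, $T\in(0,\infty]$ and $x\in\mathbb R^m$. On the support of $x$ put $\omega_i=\min(|x_i|,T)^{p/2-1}$, $g_i=\omega_ix_i$ and $\psi_i=\omega_i^2x_i$. Elsewhere put $g_i=\psi_i=0$. Then*

$$\langle\psi,Nx\rangle+b\nu^2\|g\|_2^2\ \ge\ (1+\nu^2)\langle g,Ng\rangle .$$

*Proof.* Let $\theta=1-2/p$. For $i,j$ in the support, put $v_{ij}=\log(\omega_i/\omega_j)$ and $u_{ij}=\log|g_i/g_j|$. If $r=\log|x_i/x_j|\ge0$, then $0\le v_{ij}\le(p/2-1)r$ and $u_{ij}=v_{ij}+r$. By symmetry, $|v_{ij}|\le\theta|u_{ij}|$ for all pairs. The definition of $\nu$ gives

$$0\le\cosh v_{ij}-1=2\sinh^2(v_{ij}/2)\le2\nu^2\cosh^2(u_{ij}/2)=\nu^2(1+\cosh u_{ij}).$$

Hence $|\cosh v_{ij}-1-\nu^2|\le\nu^2\cosh u_{ij}$.

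Since $N$ is symmetric, $\langle\psi,Nx\rangle=\sum_{i,j}N_{ij}g_ig_j\cosh v_{ij}$. Also $|g_ig_j|\cosh u_{ij}=(g_i^2+g_j^2)/2$. Therefore

$$\big|\langle\psi,Nx\rangle-(1+\nu^2)\langle g,Ng\rangle\big|\le\nu^2\sum_{i,j}|N_{ij}|\frac{g_i^2+g_j^2}2\le b\nu^2\|g\|_2^2.\qquad\square$$

Take $T=\infty$. Then $\langle\psi,x\rangle=\|g\|_2^2=\|x\|_p^p$, so $\langle\psi,(zI+N)x\rangle\ge(z-b\nu^2)\|x\|_p^p$. Hölder's inequality gives

$$\|(zI+N)^{-1}\|_p\le\frac1{z-b\,\nu(1-2/p)^2} \tag{4}$$

whenever the denominator is positive. Inserting (4) into (3) with $z=1+t^2$ gives

$$\|\hat W\|_p\le\frac{\kappa^2}{\sqrt{1-b\,\nu(1-2/p)^2}}\qquad\text{if }b\,\nu(1-2/p)^2<1. \tag{5}$$

The sharp logarithmic factors require an estimate at the value of $p$ where (4) degenerates. Let $\|x\|_{(k)}$ be the root mean square of the $k$ largest values $|x_i|$. This is a norm, it is monotone in each $|x_i|$, and it satisfies

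$$\|x\|_{(k)}\le\|x\|_{(1)}=\|x\|_\infty,\qquad\|x\|_{(k)}\le k^{-1/p}\|x\|_p\quad(p\ge2).$$

The $k$ largest entries of $x$ have Euclidean norm $\sqrt k\,\|x\|_{(k)}$, and the others have modulus at most $\|x\|_{(k)}$. Splitting $x$ in this way shows that

$$\|Wx\|_{(k)}\le(\|W\|_2+\|W\|_\infty)\|x\|_{(k)}\le2\kappa^2\|x\|_{(k)}. \tag{6}$$

**Lemma A.2.** *Let $\kappa>\sqrt2$, $\alpha=\alpha(\kappa)$ and $1\le k\le j\le m$. If $y$ has at most $j$ nonzero entries and $\|y\|_\infty\le1$, then*

$$\|\hat Wy\|_{(k)}\le\frac{C\,(j/k)^\alpha}{\sqrt{1+\log(j/k)}}.$$

*Proof.* Here $b>1$. Put $z_1=(1+b)/2$. For $z\in[1,z_1]$ define $p(z)\in(2,\infty)$ by $b\,\nu(1-2/p(z))^2=z$. This function is continuous, and $p(1)=1/\alpha$ by (2). The convex function $\nu^2$ is Lipschitz on compact subintervals of $(0,1)$, so

$$1/p(z)\le\alpha-c(z-1). \tag{7}$$

Fix $z\in[1,z_1]$, and write $p=p(z)$ and $x=(zI+N)^{-1}y$. We first show that $\|x\|_{(k)}\le C(j/k)^{1/p}$.

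Let $r=\max(2,p-1)<p$. The quantity $z-b\,\nu(1-2/r)^2$ is positive and continuous in $z$, so it is bounded below on $[1,z_1]$. By (4), $\|x\|_r\le Cj^{1/r}$. Since $p-1\le r$, Hölder's inequality gives

$$\sum_{i:\,y_i\ne0}|x_i|^{p-1}\le Cj.$$

Apply Lemma A.1 with $T=(j/k)^{1/p}\ge1$. We have $b\nu^2=z$, $\|g\|_2^2=\langle\psi,x\rangle$ and $|\psi_i|\le|x_i|^{p-1}$. Thus

$$\|Ng\|_2^2\le b\langle g,Ng\rangle\le b\langle\psi,(zI+N)x\rangle=b\langle\psi,y\rangle\le Cj.$$

Let $x'=T^{1-p/2}g$. If $|x_i|\ge T$ then $x'_i=x_i$, and otherwise $x'_i$ lies between $0$ and $x_i$. So $\|x-x'\|_\infty\le T$. Moreover

$$\|Nx'\|_{(k)}\le k^{-1/2}\,T^{1-p/2}\,\|Ng\|_2\le CT.$$

The identity $zx=y-N(x-x')-Nx'$ now gives $\|x\|_{(k)}\le1+bT+CT\le CT$, as claimed.

For $z>z_1$, put $z_0=(1+z_1)/2$ and use (4) with $p=p(z_0)$. This gives $\|(zI+N)^{-1}y\|_{(k)}\le(j/k)^{1/p(z_0)}/(z-z_0)$. Combining the two ranges of $z=1+t^2$ with (3), (6) and (7),

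$$\|\hat Wy\|_{(k)}\le C\int_0^{\sqrt{z_1-1}}(j/k)^{\alpha-ct^2}dt+C(j/k)^{\alpha-c}\le\frac{C(j/k)^\alpha}{\sqrt{1+\log(j/k)}}.\qquad\square$$

## B The Extremal Matrices

Choose $q>1$ and $a>0$ with $\tau:=a/\sqrt q<1$, and an integer $d\ge1$. Take disjoint blocks of channels $B_0,\dots,B_d$ of sizes $m_0=1$ and $m_{k+1}=\lceil qm_k\rceil$. Since $q^k\le m_k\le1+q+\dots+q^k$,

$$q^d\le m_0+\dots+m_d\le q^d\Big(\frac q{q-1}\Big)^2. \tag{8}$$

Let $e_k=\mathbf 1_{B_k}/\sqrt{m_k}$ and $\tau_k=a\sqrt{m_k/m_{k+1}}\le\tau$. For $0\le s<d$ define

$$W_s=I-\sum_{k=s}^{d-1}\tau_k\,e_{k+1}e_k^T .$$

The nonzero entries of $I-W_s$ lie in the blocks $B_{k+1}\times B_k$ and equal $a/m_{k+1}$ there. The $e_k$ are orthonormal. Hence

$$\|W_s-I\|_1\le a,\quad\|W_s-I\|_\infty\le\frac aq,\quad\|W_s-I\|_2\le\tau,\quad\kappa(W_s)^2\le\frac{(1+a)(1+a/q)}{(1-\tau)^2}. \tag{9}$$

In particular $\|W_s\|_\infty\le2$. Also $\|W_s\|_2\ge1$, because $W_se_d=e_d$. Write $\bar x_k$ for the average of a vector $x$ over $B_k$.

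**Lemma B.1.** *The matrix $\hat W_s$ is the direct sum of a matrix on $B_s\cup\dots\cup B_d$ and the identity on the other channels. For $s\le j\le d$, the average of $\hat W_sx$ over $B_j$ equals $\sum_{k=s}^dR_{jk}\bar x_k$, where*

$$R_{jk}\ge\frac{(1-\tau)\,a^{k-j}}{\sqrt{\pi(k-j+1)}}\quad(k\ge j),\qquad|R_{jk}|\le q^{-(j-k)/2}\quad(k<j).$$

*Proof.* On the span of $e_s,\dots,e_d$, the matrix $W_s$ acts as the lower bidiagonal matrix $J$ with $J_{kk}=1$ and $J_{k+1,k}=-\tau_k$. On the orthogonal complement it is the identity. So $\hat W_s$ acts as $\hat J$ and as the identity on these two spaces, and $R_{jk}=\hat J_{jk}\sqrt{m_k/m_j}$. The bound for $k<j$ follows from $|\hat J_{jk}|\le1$.

Let $k\ge j$. For a square matrix $M$ write $P_M(t)=\det(M^TM+t^2I)$, with value $1$ if $M$ is empty. The matrix

$$\Gamma=\begin{pmatrix}tI&-J\\J^T&tI\end{pmatrix}$$

has determinant $P_J(t)$, and the upper right block of its inverse is $J(J^TJ+t^2I)^{-1}$. Interleave its indices as $s,s',s+1,(s+1)',\dots$, where primes mark the second block. Then $\Gamma$ is tridiagonal with superdiagonal $-1,-\tau_s,-1,-\tau_{s+1},\dots$. For a tridiagonal matrix and positions $x<y$, Cramer's rule gives

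$$(\Gamma^{-1})_{xy}=\prod_{x\le i<y}(-\Gamma_{i,i+1})\cdot\frac{\det\Gamma_{<x}\,\det\Gamma_{>y}}{\det\Gamma},$$

where $\Gamma_{<x}$ and $\Gamma_{>y}$ are the principal submatrices before $x$ and after $y$. Taking $x=j$ and $y=k'$,

$$\big[J(J^TJ+t^2I)^{-1}\big]_{jk}=\tau_j\cdots\tau_{k-1}\,\frac{P_{J'}(t)}{P_J(t)},$$

where $J'$ is $J$ with rows and columns $j,\dots,k$ removed.

Both $J$ and $J'$ have determinant $1$. For each of them, therefore, $P_M(t)=\prod_i(1+t^2/s_i(M)^2)$, with the singular values $s_i$ in decreasing order. Since $J'$ is a submatrix, $s_i(J')\le s_i(J)$. The remaining $k-j+1$ singular values of $J$ are at least $1-\tau$. Hence

$$\frac{P_{J'}(t)}{P_J(t)}\ge\Big(1+\frac{t^2}{(1-\tau)^2}\Big)^{-(k-j+1)}\ge\exp\Big(-\frac{(k-j+1)t^2}{(1-\tau)^2}\Big).$$

Integrating in (3) gives $\hat J_{jk}\ge\tau_j\cdots\tau_{k-1}(1-\tau)/\sqrt{\pi(k-j+1)}$. Finally, $\tau_j\cdots\tau_{k-1}=a^{k-j}\sqrt{m_j/m_k}$. $\square$

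Taking $s=j=0$ and $x=\mathbf 1$ gives

$$\|\hat W_0\|_\infty\ge\frac{1-\tau}{\sqrt\pi}\sum_{k=0}^d\frac{a^k}{\sqrt{k+1}}. \tag{10}$$

## C Proof of Theorem 4.1 and Corollary 4.2

**The case $\kappa<\sqrt2$.** The upper bound follows from (5) with $\nu\le1$ and $p\to\infty$.

For $\kappa=1$ the identity matrix gives the lower bound. Otherwise fix $0<a<\kappa^2-1$. By (9), $\kappa(W_0)\le\kappa$ for all large $q$. Let $q,d\to\infty$ in (10). Since $(k+1)^{-1/2}\ge\binom{2k}k4^{-k}$, the limit is at least $(\pi(1-a))^{-1/2}$. Now let $a\to\kappa^2-1$.

**The case $\kappa=\sqrt2$.** For $0<\eta<1$ and $t\ge 0$,

$$\frac{\sinh((1-\eta)t)}{\cosh t}\le\frac{e^{-\eta t}}{1+e^{-2t}}.$$

If $t\ge\frac14\log(1/\eta)$, this is at most $\exp(-\frac\eta4\log(1/\eta))$. Otherwise it is at most $1/(1+\sqrt\eta)$. Hence $1-\nu(1-\eta)^2\ge c\,\eta\log(1/\eta)$ for small $\eta$. Apply (5) with $b=1$ and $p=\log m$:

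$$\|\hat W\|_\infty\le m^{1/p}\|\hat W\|_p\le C\sqrt{\log m/\log\log m}.$$

For the lower bound, let $d$ be the largest integer with $4d^{4d}\le m$, so that $d\asymp\log m/\log\log m$. Take $q=d^4$ and $a=1-1/d$. The blocks fit by (8). By (9), $\kappa(W_0)^2\le(2-1/d)(1+O(d^{-2}))\le2$ for large $d$. By (10), $\|\hat W_0\|_\infty\ge c\sqrt d$.

**The case $\kappa>\sqrt2$.** The upper bound is Lemma A.2 with $k=1$ and $j=m$.

For the lower bound let $\theta=1-2\alpha\in(0,1)$, and let $t>0$ attain the supremum defining $\nu(\theta)$. Choose

$$q=e^{4t},\qquad a=q^\alpha,\qquad\text{so that}\quad\tau=e^{-2\theta t}. \tag{11}$$

Then $(1+a)(1+a/q)=(1-\tau)^2+4\tau\cosh^2t$ and $(1-\tau)^2=4\tau\sinh^2(\theta t)$. By (9) and (2),

$$\kappa(W_s)^2\le1+\nu(\theta)^{-2}=\kappa^2\qquad\text{for every }s.$$

Let $d$ be the largest integer for which the blocks fit into the first $\lceil m/2\rceil$ channels. By (8), $d\asymp\log m$ and $a^d\asymp m^\alpha$. The last term of (10) is at least $c\,m^\alpha/\sqrt{\log m}$. $\square$

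**Corollary 4.2.** Take $a=\eta\sqrt q$, with $q$ so large that $\log a/\log q>1/2-\eta$, and take $d$ maximal subject to the blocks fitting. The claims follow from (8), (9) and (10). $\square$

## D Proof of Theorem 5.1

### D.1 Upper Bounds

Let $\kappa(W)\le\kappa$, $y\in\mathbb R^m$ and $2^s\le m$. Rank the entries of $y$ by modulus. Split $y$ into its $2^s$ largest entries and the groups of ranks $(2^i,2^{i+1}]$ for $s\le i\le\log_2m$.

Since $\hat W$ is orthonormal, the first part contributes at most $\|y\|_{(2^s)}$ to $\|\hat Wy\|_{(2^s)}$. Group $i$ has at most $2^i$ entries, each of modulus at most $\|y\|_{(2^i)}$. Lemma A.2 therefore gives

$$\|\hat Wy\|_{(2^s)}\le C\sum_{s\le i\le\log_2m}\frac{2^{\alpha(i-s)}}{\sqrt{1+i-s}}\,\|y\|_{(2^i)}. \tag{12}$$

Let $\delta_u^{(\ell)}=h_u^{(\ell)}(X+Z)-h_u^{(\ell)}(X)$. The activations are entrywise 1-Lipschitz, so

$$\|\delta_u^{(\ell)}\|_{(k)}\le\sum_v\tilde A_{uv}\|\hat W^{(\ell)}\delta_v^{(\ell-1)}\|_{(k)}.$$

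Apply this and (12) to the last $r\ge1$ layers, starting from $k=1$. By comparison with Beta integrals, the $r$-fold convolution of the sequence $(1+i)^{-1/2}$ is at most $C(1+i)^{r/2-1}$. Thus

$$\|\delta_u^{(L)}\|_\infty\le C\sum_v(\tilde A^r)_{uv}\sum_{0\le i\le\log_2m}2^{\alpha i}(1+i)^{r/2-1}\|\delta_v^{(L-r)}\|_{(2^i)}.$$

Put $p=2/\alpha$ and use $\|\cdot\|_{(2^i)}\le2^{-\alpha i/2}\|\cdot\|_p$. The resulting inner sum is within a constant factor of its last term, so

$$\|\delta_u^{(L)}\|_\infty\le Cm^\alpha(\log m)^{r/2-1}\sum_v(\tilde A^r)_{uv}\,m^{-1/p}\|\delta_v^{(L-r)}\|_p. \tag{13}$$

For $r=L$ we have $m^{-1/p}\|Z_v\|_p\le\epsilon$, which proves the worst-case bound.

For the expected bound take $r=L-1$. We have $\|\delta_v^{(1)}\|_p\le\rho_vY_v$, where

$$Y_v=\Big\|\rho_v^{-1}\,\hat W^{(1)}\sum_w\tilde A_{vw}Z_w\Big\|_p.$$

Each coordinate inside this norm is a linear form in $Z$ whose coefficient vector has Euclidean norm at most $1$. Hoeffding's inequality bounds its $p$-th absolute moment by $(C\epsilon)^p$. Hence $\mathbb EY_v\le C\epsilon m^{1/p}$.

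Moreover $Y_v$ is 1-Lipschitz in $Z$ for the Frobenius norm. The Poincaré inequality on the cube, $\operatorname{Var}F\le(2\epsilon/\pi)^2\,\mathbb E\|\nabla F\|_2^2$, gives $\operatorname{Var}Y_v\le\epsilon^2$. For $m\ge n^{p/2}$ it follows that

$$\mathbb E\max_vY_v\le C\epsilon m^{1/p}+\epsilon\sqrt n\le C\epsilon m^{1/p}.$$

By (13), $\mathbb E\Delta_f(Z)\le C\sigma_{\rm exp}$. Markov's inequality completes part 1.

### D.2 Lower Bounds

Use the parameters (11) and the value of $d$ chosen there. Then $a>1$, $a^d\asymp m^\alpha$, $d\asymp\log m$ and $m_d\asymp m$.

Let $r=L$ for $f_1$ and $r=L-1$ for $f_2$. The first raw weight of $f_2$ is $I$. In both networks the last $r$ raw weights are $W_{s_1},\dots,W_{s_r}$, in this order, where

$$s_\ell=d-\ell\lfloor d/r\rfloor\quad(0\le\ell<r),\qquad s_r=0.$$

These weights satisfy the stated norm conditions by Appendices B and C. The channels in the blocks do not interact with the other channels, and their clean output is zero. It therefore suffices to bound from below the perturbed output in the single channel $B_0$.

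For $f_1$, set every entry of $Z$ to $\epsilon$. For $f_2$, let $Z$ be uniform. Let $\xi_k^\ell\in\mathbb R^n$ list, node by node, the average perturbed state over $B_k$ after $\ell$ of the last $r$ layers. Inequalities between vectors are entrywise. All $\xi_k^\ell$ are nonnegative, and $\xi_k^0\le\epsilon\tilde A^{L-r}\mathbf 1$. A block with $k<s_{\ell-1}$ meets only identity weights before step $\ell$, so

$$\xi_k^{\ell-1}\le\epsilon\tilde A^{L-r+\ell-1}\mathbf 1\qquad(k<s_{\ell-1}). \tag{14}$$

Define $F_0=a^d\xi_d^0$ and $F_\ell=\sum_{s_\ell\le j<s_{\ell-1}}a^j\xi_j^\ell$ for $1\le\ell<r$.

Let $1\le\ell\le r$ and $s_\ell\le j<s_{\ell-1}$. Since $\mathrm{ReLU}(x)\ge x$, Lemma B.1 gives

$$\xi_j^\ell\ge\tilde A\sum_{k=s_\ell}^dR_{jk}\,\xi_k^{\ell-1}.$$

The terms with $k\ge j$ are nonnegative, and we keep those whose index occurs in $F_{\ell-1}$. The terms with $k<j$ are controlled by (14) and $\sum_{k<j}|R_{jk}|\le C$. Hence

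$$\xi_j^\ell\ge c\,d^{-1/2}a^{-j}\tilde AF_{\ell-1}-C\epsilon\tilde A^{L-r+\ell}\mathbf 1. \tag{15}$$

For $\ell=r$ and $j=0$ there are no terms with $k<j$, so the last term of (15) can be omitted.

For $\ell<r$, multiply (15) by $a^j$ and sum over the $\lfloor d/r\rfloor$ values of $j$. As $\sum_{j\le d}a^j\le Ca^d$,

$$F_\ell\ge c\sqrt d\,\tilde AF_{\ell-1}-C\epsilon a^d\tilde A^{L-r+\ell}\mathbf 1.$$

Iterate this inequality, and then use (15) with $\ell=r$ and $j=0$:

$$\xi_0^r\ge a^dd^{\,r/2-1}\Big(c\,\tilde A^r\xi_d^0-C\epsilon\,d^{-1/2}\tilde A^L\mathbf 1\Big). \tag{16}$$

For fixed $G$, the second term in the bracket tends to zero as $m\to\infty$.

For $f_1$ we have $\xi_d^0=\epsilon\mathbf 1$, so (16) gives $\Delta_{f_1}(Z)\ge c\,\sigma_{\rm worst}$.

For $f_2$, the entry of $\xi_d^0$ at node $v$ is the average of $m_d$ independent copies of $\mathrm{ReLU}(S)$, where $S=\sum_w\tilde A_{vw}Z_{w1}$. The variable $S$ is symmetric, with $\mathbb ES^2=\epsilon^2\rho_v^2/3$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$. Hölder's inequality gives

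$$\mathbb E\,\mathrm{ReLU}(S)=\tfrac12\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{2(\mathbb ES^4)^{1/2}}\ge\frac{\epsilon\rho_v}6.$$

By the law of large numbers and a union bound over the nodes, $\xi_d^0\ge\epsilon\rho/12$ with probability tending to $1$. On this event, (16) gives $\Delta_{f_2}(Z)>c\,\sigma_{\rm exp}$ for large $m$. $\square$

## E Proof of Propositions 5.2 and 5.3

**Proposition 5.2.** A Björck step preserves the singular vectors. It multiplies each singular value $s\in(0,1]$ by a partial sum of the series $(1-x)^{-1/2}=1+x/2+\cdots$, evaluated at $x=1-s^2$. All coefficients are positive, so the new value $x'$ of $1-s^2$ satisfies

$$0\le x'\le1-(1-x)(1+x/2)^2=(3x^2+x^3)/4\le x^2.$$

Initially $x\le1-\kappa^{-2}$, and always $1-s\le x$. This proves the first claim.

For the stated $K$, the error $E=\hat W_K-\hat W$ has $\|E\|_2\le1/m$. Hence $\|E\|_\infty\le m^{-1/2}$, which transfers parts 2 and 3 of Theorem 4.1.

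Also $\|Ey\|_{(k)}\le\|y\|_2/m\le\|y\|_{(k)}$, so (12) holds for $\hat W_K$. The rest of Appendix D.1 needs only $\|\hat W_K\|_2\le1$.

In Appendix D.2, the iteration keeps the block channels decoupled from the others. On these channels the input is $Z$, and $\tilde A$ and all weights have spectral norm at most $1$. Replacing the weights one layer at a time changes the output by at most $L\|Z\|_F/m\le L\epsilon\sqrt{n/m}$. This does not affect the lower bounds. $\square$

**Proposition 5.3.** Let $K\ge0$ be the least integer with $\exp(-2^K/\kappa^2)\le\eta/2$, and let $V$ be the result of $K$ first-order Björck steps. Then $\|V-\hat W\|_2\le\eta/2$.

The $\ell_1$ and $\ell_\infty$ norms of $W/\|W\|_2$ are at most $\kappa^2$. Each step $M\mapsto(3M-MM^TM)/2$ turns a common bound $\beta$ on these norms into $(3\beta+\beta^3)/2$. Hence $\|V\|_1,\|V\|_\infty\le B$ for some $B$ depending only on $\kappa$ and $\eta$. Define

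$$\Omega(V)=\begin{pmatrix}0&V\\-V^T&0\end{pmatrix},\qquad O(W)=\exp\Big(\frac\pi2\Omega(V)\Big)\begin{pmatrix}0&-I\\I&0\end{pmatrix}.$$

Since $\Omega(V)$ is skew-symmetric, $O(W)$ is orthonormal. The exponential series bounds its $\ell_1$ and $\ell_\infty$ norms by $e^{\pi B/2}$.

Since $\Omega(\hat W)^2=-I$, we have $\exp(\frac\pi2\Omega(\hat W))=\Omega(\hat W)$. Using $\hat W$ in place of $V$ would therefore give exactly $\operatorname{diag}(\hat W,\hat W^T)$. For skew-symmetric $P$ and $Q$, the identity

$$e^P-e^Q=\int_0^1e^{tP}(P-Q)e^{(1-t)Q}\,dt$$

gives $\|e^P-e^Q\|_2\le\|P-Q\|_2$. Thus $\|O(W)-\operatorname{diag}(\hat W,\hat W^T)\|_2\le\pi\eta/4\le\eta$. $\square$
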